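# Counting with Fuzzy Equality in Gödel Description Logics: Local Consistency Is Decidable and $\mathbf F_{\varepsilon_0}$-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Number restrictions in Fuzzy Description Logics are usually evaluated with a crisp equality, whereas mathematical fuzzy logic interprets equality as a graded congruence. We study $\mathcal{ALCQ}$ with implication, truth constants, general concept inclusions, and such a fuzzy equality. We consider local consistency (no role assertions) with respect to witnessed models, which covers concept satisfiability and subsumption. Among all continuous t-norms on $[0,1]$ and all t-norms on finite chains, this problem is decidable exactly for the Gödel t-norm. In the infinitely valued Gödel logic it is $\mathbf F_{\varepsilon_0}$-hard. Thus a decision procedure exists, but Peano arithmetic cannot prove the termination of any such procedure. Adding the involutive negation to this logic makes the problem undecidable.

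## 1 Introduction

Description Logics (DLs) represent knowledge by concepts, roles, and axioms that relate them [Baader et al., 2007]. Fuzzy Description Logics (FDLs) let concepts and roles hold to a degree. Their semantics comes from translating concepts into first-order logic and evaluating the result with a t-norm.

In the presence of general concept inclusions (GCIs), many infinitely valued FDLs are undecidable [Borgwardt et al., 2015]. There are two well-known ways to stay decidable. One is to use finitely many degrees, which permits reductions to classical DLs [Bobillo and Straccia, 2013]. The other is to use the Gödel t-norm, for which only the order of the degrees matters [Borgwardt et al., 2014]. Borgwardt and Peñaloza [2015] extended the second approach to qualified number restrictions. They proved that local consistency in infinitely valued $\mathsf G\text{-}\mathfrak I\mathcal{ALCQ}$ is ExpTime-complete, and later developed their methods for more expressive languages [2017].

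These results leave one predicate of the first-order translation two-valued: the equality by which number restrictions count. Consider the concept ${\le}1\,\mathsf{hasDiagnosis}.\top$ and a patient with two diagnoses, of degrees $0.9$ and $0.6$. The translation says that any two diagnoses are equal. With crisp equality its value is $0$, however alike the two diagnoses are. Borgwardt and Peñaloza [2015] point out that at-most restrictions read in this way only take the values $0$ and $1$, and they use the involutive negation instead.

Mathematical fuzzy logic offers a more direct remedy. There, equality is a similarity relation that satisfies the congruence axioms [Hájek, 1998, Section 5.6]. Asserting the concept above then makes the two diagnoses equal to degree at least $0.6$, and knowledge about one transfers to the other up to that degree. Similarities have been proposed for FDLs by Armengol et al. [2016]. To our knowledge, the decidability of counting modulo a fuzzy equality in the presence of GCIs has not been determined for any t-norm.

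We determine it for local consistency over witnessed models, the problem studied by Borgwardt and Peñaloza [2015]. Let $L\text{-}\mathfrak I\mathcal{ALCQ}^{\approx}$ denote $\mathcal{ALCQ}$ with implication, truth constants, and fuzzy equality over the chain $L$. Its negation is the residual one, and its number restrictions are evaluated with the t-norm of $L$. We prove the following.

- Over the infinite Gödel chain $\mathsf G$, local consistency is decidable (Theorem 5).
- It is $\mathbf F_{\varepsilon_0}$-hard, and in particular not primitive recursive. This already holds when the only counting is by concepts ${\le}1\,r.\top$ (Theorem 8).
- It becomes undecidable when the involutive negation is added (Theorem 9).
- Over a finite chain, or over $[0,1]$ with a continuous t-norm, it is decidable if and only if the t-norm is the minimum (Theorem 10). For instance, three Łukasiewicz degrees suffice for undecidability.

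So only one of the two routes to decidability survives, and it no longer admits even a primitive recursive reduction to classical $\mathcal{ALCQ}$.

The difficulty is that an at-most restriction can make two successors partially equal. Their successors may then be partially equal as well, so unboundedly many branches of a model have to be built together. We keep the order structure of Borgwardt and Peñaloza [2015] for describing a single role connection, but we treat all elements at one depth as a single object. This object is a finite ultrametric space, and hence a tree [Zadeh, 1971]. As in the theory of well-structured transition systems [Finkel and Schnoebelen, 2001], a well-quasi-order yields a finite description of the spaces that extend to a model. The main work is to show that such a description can be verified.

The lower bound uses the nested counter systems of Decker and Thoma [2016]. Our way of storing data in side branches of a model resembles the use of registers in logics on data words [Demri and Lazić, 2009].

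## 2 Preliminaries

A *t-norm* $\otimes$ is an associative, commutative, monotone operation whose unit is the greatest element $1$. A *chain* $L$ is either $[0,1]$ with a continuous t-norm or a finite total order with a t-norm. The *residuum* is $s\Rightarrow t:=\max\{u\mid s\otimes u\le t\}$. It equals $1$ iff $s\le t$. We write $\ominus s:=s\Rightarrow0$.

The chain is a *Gödel chain* if $\otimes=\min$, which holds iff all its elements are idempotent. In this case $s\Rightarrow t=t$ for $s>t$. The Gödel chain on $[0,1]$ is denoted by $\mathsf G$.

The *concepts* of $L\text{-}\mathfrak I\mathcal{ALCQ}^{\approx}$ are given by
$$C,D::=q\mid A\mid C\sqcap D\mid C\sqcup D\mid C\to D\mid\forall r.C\mid{\ge}n\,r.C\mid{\le}n\,r.C .$$
Here $A$ is a concept name, $r$ a role name, $n\ge1$, and $q\in L$ a constant, which is rational if $L=[0,1]$. We put $\top:=1$ and $\exists r.C:={\ge}1\,r.C$. Concepts of the last three forms are called *restrictions*.

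A *similarity* on a set is a symmetric $L$-valued relation $E$ with $E(x,x)=1$ and $E(x,y)\otimes E(y,z)\le E(x,z)$. An $L$-valued function $f$ is *extensional* if $f(x)\otimes E(x,y)\le f(y)$ for all $x,y$.

An *interpretation* $\mathcal I$ has a non-empty domain with a similarity $E$. It maps individual names to elements, concept names to extensional functions, and role names to binary functions that are extensional in each argument. We omit the superscript $\mathcal I$ when it is clear. Constants denote themselves, and $\sqcap,\sqcup,\to$ are interpreted by $\otimes,\max,\Rightarrow$. Restrictions are interpreted through their first-order translations:
$$\begin{aligned}
(\forall r.C)(x)&:=\inf_y\; r(x,y)\Rightarrow C(y),\\
({\ge}n\,r.C)(x)&:=\sup_{y_1,\dots,y_n}\ \bigotimes_i\big(r(x,y_i)\otimes C(y_i)\big)\otimes\bigotimes_{i<j}\ominus E(y_i,y_j),\\
({\le}n\,r.C)(x)&:=\inf_{y_0,\dots,y_n}\ \Big(\bigotimes_i\big(r(x,y_i)\otimes C(y_i)\big)\Big)\Rightarrow\max_{i<j}E(y_i,y_j).
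\end{aligned}$$
Over $\mathsf G$, with $E$ the identity, these are the at-least restrictions of Borgwardt and Peñaloza [2015] and the at-most restrictions of Bobillo et al. [2012].

An interpretation is *witnessed* if these suprema and infima are attained for all concepts and elements [Hájek, 2005]. All models in this paper are witnessed.

A *GCI* $C\sqsubseteq D$ requires $C(x)\le D(x)$ for all $x$. An inclusion to degree $q$ can be written $q\sqcap C\sqsubseteq D$. A *TBox* is a finite set of GCIs. A *local ABox* is a finite set of comparisons ($<,\le,=$) between constants and expressions $a{:}C$ or $a\approx b$. These expressions denote $C(a^{\mathcal I})$ and $E(a^{\mathcal I},b^{\mathcal I})$. Several individual names may occur, but role assertions may not.

*Local consistency* asks whether an ontology $\mathcal O=(\mathcal A,\mathcal T)$, consisting of a local ABox and a TBox, has a model. Satisfiability and non-subsumption to degree $q$ correspond to the ABoxes $\{a{:}C\ge q\}$ and $\{a{:}(C\to D)<q\}$.

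Until Theorem 10, we work over $\mathsf G$. Write $s\equiv_t s'$ if $\min\{s,t\}=\min\{s',t\}$. A function $f$ is extensional iff $f(x)\equiv_{E(x,y)}f(y)$ for all $x,y$. Equivalently, for all $x,y$,
$$f(x)<E(x,y)\quad\text{implies}\quad f(y)=f(x).\tag{1}$$
The relation $\equiv_t$ is compatible with $\Rightarrow$ and with all infima and suprema. Hence every concept is extensional.

We use the following classical facts.

- If a set is well-quasi-ordered (wqo), then so are its finite multisets, under injections that map each element to a greater or equal one [Higman, 1952].
- Finite rooted trees with labels from a wqo are wqo under injections that preserve the last common ancestor $p\wedge p'$ and do not decrease labels [Kruskal, 1960].
- A set of finite, finitely labelled, unranked trees is definable in monadic second-order logic (MSO) iff it is regular. The translations are effective, and inclusion of regular sets is decidable [Thatcher and Wright, 1968; Comon et al., 2007].

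## 3 Deciding Local Consistency

Fix an ontology $\mathcal O=(\mathcal A,\mathcal T)$. Let $S$ consist of its subconcepts and constants, together with $0$ and $1$. Let $N$ be $1$ plus the sum of the numbers $n+1$ over all restrictions in $S$, where $n:=0$ for $\forall r.C$.

A *space* is a finite non-empty set $X$ with a similarity $E$ and an extensional function $C\colon X\to[0,1]$ for each $C\in S$. We require that constants and the connectives $\sqcap,\sqcup,\to$ have their intended values and that the GCIs of $\mathcal T$ hold at every element. The values of restrictions are to be justified by a second space, as follows.

A *step* $X\rightsquigarrow Y$ between spaces consists of a surjection $\pi\colon Y\to X$ with $E(y,y')\le E(\pi y,\pi y')$, and an extensional function $\lambda_r\colon Y\to[0,1]$ for each role name $r$ of $\mathcal O$. The following conditions must hold for all $x\in X$ and all restrictions $D\in S$. We write $w(y):=\min\{\lambda_r(y),C(y)\}$, where $r$ and $C$ are the role and the argument of $D$.

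For $D=\forall r.C$:

- **(A1)** $\min\{D(\pi y),\lambda_r(y)\}\le C(y)$ for all $y$.
- **(W1)** If $D(x)<1$, then $C(y)=D(x)<\lambda_r(y)$ for some $y\in\pi^{-1}(x)$.

For $D={\ge}n\,r.C$:

- **(A2)** If $y_1,\dots,y_n$ all satisfy $E(x,\pi y_i)>D(x)$ and $w(y_i)>D(\pi y_i)$, then $E(y_i,y_j)>0$ for some $i<j$.
- **(W2)** If $D(x)>0$, there are $y_1,\dots,y_n\in\pi^{-1}(x)$ with $w(y_i)\ge D(x)$ for all $i$ and $E(y_i,y_j)=0$ for all $i<j$.

For $D={\le}n\,r.C$:

- **(A3)** For every $t$, if $y_0,\dots,y_n$ all satisfy $\min\{E(x,\pi y_i),D(\pi y_i),w(y_i)\}\ge t$, then $E(y_i,y_j)\ge t$ for some $i<j$.
- **(W3)** If $D(x)<1$, there are $y_0,\dots,y_n\in\pi^{-1}(x)$ with $w(y_i)>D(x)$ for all $i$ and $E(y_i,y_j)\le D(x)$ for all $i<j$.

Following the order structure of Borgwardt and Peñaloza [2015], we collect the values relevant to an element $y\in Y$ in the set of *registers*
$$U:=S\cup\{C_\uparrow\mid C\in S\}\cup\{\lambda_r\mid r\text{ occurs in }\mathcal O\}.$$
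The vector $v_y\colon U\to[0,1]$ assigns to them the values $C(y)$, $C(\pi y)$, and $\lambda_r(y)$. Every register is an extensional function on $Y$.

A space is *viable* if an infinite sequence of steps starts from it. A map $\mu$ *realizes* a space in a model $\mathcal I$ of $\mathcal T$ if $C(x)=C^{\mathcal I}(\mu x)$ for all $C\in S$, and $E(x,x')\le E^{\mathcal I}(\mu x,\mu x')$.

**Lemma 1.**
*(a) Every viable space is contained in a model of $\mathcal T$, with the same similarities and values.*
*(b) If $X$ is realized in $\mathcal I$, there is a step $X\rightsquigarrow Y$ such that $Y=X\times\{1,\dots,N\}$, $\pi$ is the projection, and $Y$ is realized in $\mathcal I$. In particular, $X$ is viable.*

*Proof.* (a) Given $X_0\rightsquigarrow X_1\rightsquigarrow\cdots$, take the disjoint union, with similarity $0$ between different spaces. For $x\in X_i$ and $y\in X_{i+1}$, put $r(x,y):=\min\{E(x,\pi y),\lambda_r(y)\}$. All unspecified degrees are $0$. Roles are extensional because $\lambda_r$ is extensional and $\pi$ does not decrease similarities.

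When a restriction is evaluated at $x\in X_i$, only the finitely many tuples from $X_{i+1}$ can give a non-trivial value. So the interpretation is witnessed.

By induction, each $D\in S$ has its prescribed value. Indeed, $D(x)\equiv_{E(x,\pi y)}D(\pi y)$. Hence (A1) and (A3) make $D(x)$ a lower bound for the relevant infimum, and (A2) makes it an upper bound for the supremum. Conditions (W1)–(W3) show that these bounds are attained.

(b) For $x\in X$, choose elements $\mu(x,1),\dots,\mu(x,N)$ that include witnesses at $\mu x$ for all restrictions in $S$. Put
$$C(y):=C^{\mathcal I}(\mu y),\qquad\lambda_r(y):=r^{\mathcal I}(\mu\pi y,\mu y),\qquad E(y,y'):=\min\{E(\pi y,\pi y'),E^{\mathcal I}(\mu y,\mu y')\}.$$
These functions are extensional, and (A1) and (W1)–(W3) are immediate.

Extensionality of $r^{\mathcal I}$ gives $\min\{E(x,\pi y),\lambda_r(y)\}\le r^{\mathcal I}(\mu x,\mu y)$. Under the premise of (A2), two of the $\mu y_i$ therefore have positive similarity. Under the premise of (A3) we have $D(x)\ge t$, so two of them have similarity at least $t$. In both cases, transitivity gives the same bound for $E(\pi y_i,\pi y_j)$. ∎

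Next we show that viability depends only on comparisons made at a single element. The *terms at* $x$ are the expressions $C(x)$ for $C\in S$ and $E(x,y)$ for $y\in X$. Under a map $f\colon X\to X'$, their *images* are $C(fx)$ and $E(fx,fy)$.

Write $X\trianglelefteq X'$ if there is a map $f$ such that, for every $x$, any two terms at $x$ compare ($<$, $=$, or $>$) as their images do. This is a quasi-order.

**Lemma 2.** *If $X\trianglelefteq X'\rightsquigarrow Y'$, then $X\rightsquigarrow Y\trianglelefteq Y'$ for some $Y$. Hence the viable spaces are downward closed.*

*Proof.* Let $g_x$ be the increasing bijection of $[0,1]$ that sends the value of each term at $x$ to the value of its image and is linear in between. It fixes the constants in $S$.

We claim that $g_x$ and $g_{x'}$ agree on $[0,t]$, where $t=E(x,x')$. Both send $t$ to $E(fx,fx')$. By (1), a term at $x$ with value below $t$ has the same value as the corresponding term at $x'$. Its image has a value below $E(fx,fx')$, so the two images have the same value too. The claim follows by symmetry.

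Let $\pi'$ be the surjection of the given step. Define $Y:=\{(x,y)\mid\pi'y=fx\}$ and $\pi(x,y):=x$, and put
$$v_{(x,y)}:=g_x^{-1}\circ v_y,\qquad E\big((x,y),(x',y')\big):=g_x^{-1}\big(E(y,y')\big).$$
Since $E(y,y')\le E(fx,fx')$, the last value is at most $E(x,x')$. By the claim, it is unchanged if $g_{x'}$ replaces $g_x$.

Transitivity, extensionality, and (A3) can be checked one threshold $t$ at a time. Their premises concern pairs whose first components have similarity at least $t$. All the relevant maps $g_x$ therefore agree at $t$, and these properties are inherited from $Y'$.

The remaining conditions only involve comparisons that a single $g_x$ preserves, and tests against $0$. Finally, the map $(x,y)\mapsto y$ shows $Y\trianglelefteq Y'$. ∎

We now represent spaces by trees. A space is *separated* if distinct elements have similarity below $1$. Identifying elements of similarity $1$ turns any space into a separated one that is equivalent under $\trianglelefteq$.

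A *presentation* of a separated space $X$ is a finite rooted tree with leaf set $X$ and a height function $h$ on its nodes, such that:

- heights increase strictly along each branch, from $0$ at the root to $1$ at the leaf;
- $E(x,y)=h(x\wedge y)$;
- each value $C(x)$ is the height of a node on the branch of $x$.

For example, let $H\subseteq[0,1]$ be finite and contain the values of all terms. The pairs $(t,B)$, where $t\in H$ and $B$ is a class of the equivalence relation $E\ge t$, form a presentation.

Label a node $p$ by $\{C\in S\mid C(x)\ge h(p)\}$, where $x$ is any leaf whose branch contains $p$. By extensionality, the choice of $x$ is irrelevant. The labelled tree, without its heights, is a *code* of $X$.

On the branch of $x$, we say that $C$ is *located* at the last node whose label contains it. That node has height $C(x)$. So the code determines all comparisons between terms at $x$.

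A node is *redundant* if it has exactly one child and the same label as this child. Deleting all redundant nodes leaves, on the branch of $x$, exactly the nodes whose heights are values of terms at $x$. The resulting *reduced code* thus depends only on $X$.

The set of all codes is MSO-definable, by the following conditions.

- The root is labelled $S$, and the label of a child is a subset of the label of its parent.
- On each branch, the constants are located in their strict natural order, with $0$ at the root and $1$ at the leaf.
- A node that locates a constant on one branch does so on all branches through it.
- On each branch, the order of the locations respects the connectives and the GCIs.

These conditions are clearly necessary. Conversely, given such a tree, we assign height $q$ to the nodes locating $q$ and interpolate. This yields a presentation of a space.

**Lemma 3.** *Spaces are well-quasi-ordered by $\trianglelefteq$.*

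*Proof.* Consider trees with a fixed root label $\ell\subseteq S$, in which labels can only shrink along branches. Call a map $\varphi$ between two such trees *good* if:

- it is injective and preserves $\wedge$, labels, and leaves;
- for each leaf $x$ and each $C\in\ell$, it sends the location of $C$ on the branch of $x$ to the location of $C$ on the branch of $\varphi(x)$.

A good map between codes witnesses $\trianglelefteq$. We show by induction on $|\ell|$ that the existence of a good map is a wqo.

The *core* of a tree consists of its nodes labelled $\ell$. Decorate each core node with two items: a bit saying whether it is a leaf of the whole tree, and the multiset of subtrees rooted at its children outside the core. We compare such subtrees only if they have the same root label. By the induction hypothesis and Higman's lemma, the decorations are wqo.

By Kruskal's theorem, every infinite sequence contains a tree whose decorated core embeds into that of a later tree. Extend this embedding by the good maps between the matched subtrees. The resulting map $\varphi$ is injective and preserves $\wedge$, labels, and leaves.

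Suppose that a leaf $x$ lies in a subtree with root label $\ell'$, attached to the core node $p$. The concepts in $\ell\setminus\ell'$ are located at $p$ for $x$ and at $\varphi(p)$ for $\varphi(x)$. The concepts in $\ell'$ are handled by the good map of the subtree. If $x$ lies in the core, all concepts of $\ell$ are located at $x$ and at $\varphi(x)$, respectively. So $\varphi$ is good. ∎

For a set $F$ of spaces, call $X$ *$F$-free* if no $V\in F$ satisfies $V\trianglelefteq X$. By Lemmas 2 and 3, there is a finite set $F_0$ such that the viable spaces are exactly the $F_0$-free ones. Its members can be chosen with rational values.

This does not tell us how to find $F_0$. The next lemma provides a test that a candidate can pass.

**Lemma 4.** *Given a finite set $F$ of spaces with rational values, one can compute a regular set $R_F$ of reduced codes such that the following hold for all separated spaces $X$.*

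*(a) If the reduced code of $X$ is in $R_F$, then $X\rightsquigarrow Y$ for some $F$-free $Y$.*

*(b) If $X$ is viable and all viable spaces are $F$-free, then the reduced code of $X$ is in $R_F$.*

*Proof.* We first show that a viable $X$ has a step to a viable space $Y$ that is described by a bounded amount of information at each node of a code of $X$.

Lemma 1 gives a step $X\rightsquigarrow Z$, where $Z=X\times\{1,\dots,N\}$ is realized in a model. This step is not yet suitable, because the values of the witnesses of different leaves can point to unboundedly many different nodes. We shall discard similarities that are not needed and then add all suitable variants of each witness. After that, it is no longer necessary to record which leaf uses which variant.

Let $H$ consist of all similarities and register values in $X$ and $Z$, together with one number $\epsilon>0$ below all the positive ones. Present $X$ by the pairs $(t,B)$ with $t\in H$. The nodes of height $\epsilon$ are the children of the root.

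*Cells.* For $v\colon U\to[0,1]$, let
$$c(v):=\max\big\{\min\{v(D_\uparrow),v(\lambda_r),v(C)\}\ \big|\ D={\le}n\,r.C\in S\big\},$$
where $\max\emptyset=0$. Then $c(z):=c(v_z)$ is the degree up to which $z$ is counted by an at-most restriction. The function $c$ is extensional on $Z$.

A *cell* is a pair $P=(t,K)$, where $t\in H$ and $K$ is a class of $E\ge t$ in $Z$ on which $c\ge t$. It has height $h(P):=t$ and *lies over* the node $(t,B)$ with $\pi(K)\subseteq B$. Exactly one cell lies over the root. Over any other node, a restriction ${\le}n\,r.C$ accounts for at most $n$ cells, by (A3). So at most $N$ cells lie over each node.

The cells form a tree: the parent of $(t,K)$ is the cell of the preceding height that contains $K$. The *port* $P_z$ of $z$ is the cell of height $c(z)$ containing $z$. We have
$$h(P_z\wedge P_{z'})=\min\{E(z,z'),c(z),c(z')\}.\tag{2}$$

*Positive similarities.* Let $D\in S$ be an at-least restriction or the constant $0$. In the first case, call $z$ *$D$-bound* if $w(z)>D(\pi z)$. In the second case, call it *$D$-bound* if $c(z)>0$.

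By (1), the condition $E(x,x')>D(x)$ defines an equivalence relation on $\{x\mid D(x)<1\}$. Call its classes *$D$-regions*. The $D$-bound elements $z$ with $\pi z$ in a given $D$-region meet at most $N$ classes of the relation $E>0$. For restrictions, this is (A2). For $D=0$, it follows by counting the cells of height $\epsilon$. Number these classes within each region, and let $\nu_D(z)$ be the number of the class of $z$.

Let $\sim$ be the equivalence relation generated by all pairs that, for some $D$, are $D$-bound over the same region and have the same number $\nu_D$. Then
$$z\sim z'\ \text{ implies }\ E(z,z')>0,\qquad\text{and the converse holds if }c(z)>0.\tag{3}$$
The *type* of $z$ consists of the total preorder that $v_z$ induces on $U$ and those numbers $\nu_D(z)$ that are defined. There are finitely many types, independently of $X$.

*The space $Y$.* Its elements are the triples $(z,P,v)$, where $z\in Z$, $P$ is a cell over the branch of $\pi z$, and $v\colon U\to H\setminus\{\epsilon\}$, such that the following hold for some $z^*\in Z$:

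1. $z^*$ has port $P$ and the same type as $z$.
2. $v$ induces the same preorder as $v_z$, and $v(C_\uparrow)=C(\pi z)$ for all $C\in S$.
3. $c(v)=h(P)$, and $v(\rho)\equiv_{h(P)}v_{z^*}(\rho)$ for all $\rho\in U$.

Fix such a $z^*$ for each triple. If $h(P)=0$, we can and do take $z^*=z$. Otherwise, $z$ and $z^*$ are $0$-bound over the same region and have the same number. So $z\sim z^*$ in both cases.

The triple $(z,P,v)$ is mapped to $\pi z$ and receives the register vector $v$. The similarity of distinct triples $(z,P,v)$ and $(z',P',v')$ is
$$\max\{h(P\wedge P'),\epsilon\}\ \text{ if }z\sim z',\qquad 0\ \text{ otherwise.}$$
By (2) and (3), $h(P\wedge P')>0$ already implies $z\sim z'$. The relation is transitive: at thresholds in $(0,\epsilon]$ it is given by $\sim$, and at higher thresholds by the tree of cells. It is bounded by $E(\pi z,\pi z')$, because of (3) and because $P\wedge P'$ lies over both branches.

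Registers are extensional. Condition 3 and (2) give $v\equiv_{h(P\wedge P')}v'$. If $z\sim z'$, then (3) and Condition 2 show that the same registers are positive in $v$ and $v'$, so $v\equiv_\epsilon v'$. By Condition 2, constants, connectives, and GCIs are respected. Hence $Y$ is a space.

*This is a step.* The triples $(z,P_z,v_z)$ belong to $Y$. They have the same registers as the elements of $Z$, and their similarities are no larger. This gives surjectivity and (W1)–(W3). Condition (A1) depends only on the preorder.

The premise of (A2) passes from triples to their first components $z_i$, by Condition 2. So two of the $z_i$ have positive similarity. They are $D$-bound over the region of $x$, and hence related by $\sim$.

For $t>0$, the premise of (A3) implies $h(P_i)=c(v_i)\ge t$. In particular, $E(\pi z_i,\pi z_i^*)\ge t$. With Condition 3, the premise passes to the elements $z_i^*$. Two of these have similarity at least $t$, and (2) gives $h(P_i\wedge P_j)\ge t$.

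*The space $Y$ is viable.* Let $Y^*$ have the same elements and similarity as $Y$, but give each triple the concept values of its $z^*$. By (2) and (3), the map from triples to the elements $z^*$ does not decrease similarities. So $Y^*$ is a space, and it is realized in the same model as $Z$. By Lemma 1, it is viable.

For a triple $(z,P,v)$, the vectors $v$ and $v_{z^*}$ induce the same preorder, and $c(v)=c(v_{z^*})=h(P)$. By Condition 3, they agree on all registers of value at most $h(P)$. On the other registers, both exceed $\max\{h(P),\epsilon\}$, which bounds the similarity to every other triple. Thus the identity shows $Y\trianglelefteq Y^*$, and $Y$ is viable by Lemma 2.

*Describing $Y$ in MSO.* Number the cells over each node. For each of these cells, record at the node:

- the number of its parent cell;
- the set of registers whose value on the cell is at least its height;
- the set of types of those elements that have the cell as their port.

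At each leaf $x$, also record the types of $(x,1),\dots,(x,N)$. These decorations come from a finite alphabet that depends only on $\mathcal O$.

A triple is specified by $|U|+2$ nodes of one branch and two numbers up to $N$. The ancestor relation on cells and the relation $\sim$ are transitive closures of definable relations, so they are MSO-definable. The congruence in Condition 3 says that, for $P$ and each of its ancestors $P'$, the registers with $v(\rho)\ge h(P')$ are those recorded for $P'$.

Consequently, fixed MSO formulas define the set $Y$, the map $\pi$, and the nodes whose heights are the register values and similarities. The nodes for the registers of $y$ lie on the branch of $\pi y$. The node for $E(y,y')$ lies on the branches of both $\pi y$ and $\pi y'$.

Now let $\psi_F$ state, about an arbitrary decorated tree, that:

- the underlying tree is a code;
- the fixed formulas define a set $Y$ and functions of the kind just described;
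- these form a step to an $F$-free space.

The last requirement is expressible in MSO and does not depend on the choice of heights, since it only compares nodes on a common branch. For transitivity, extensionality, and (A3), note that the minimum in the premise is attained at a node common to all the branches involved. The other conditions on spaces and steps, and the definition of $\trianglelefteq$, make each comparison at a single element.

Let $R_F$ be obtained from the models of $\psi_F$ by erasing the decorations and deleting redundant nodes. This set is effectively regular, since a tree automaton can guess the decorations and the state changes along the deleted unary paths.

Our construction proves (b). For (a), take a model of $\psi_F$ that yields the reduced code of $X$, and choose heights for it. This gives a step $X'\rightsquigarrow Y'$, where $Y'$ is $F$-free and $X'$ has the same reduced code as $X$. Then $X\trianglelefteq X'$, and Lemma 2 applies. ∎

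**Theorem 5.** *Local consistency in $\mathsf G\text{-}\mathfrak I\mathcal{ALCQ}^{\approx}$ with respect to witnessed models is decidable.*

*Proof.* We may assume that $\mathcal A$ mentions an individual name. By Lemma 1, $\mathcal O$ is consistent iff some viable space on its set of individual names satisfies $\mathcal A$. Only the order of the values in this space matters. So it suffices to decide viability for finitely many spaces $X$ with rational values. We run two searches in parallel.

The first search looks for a finite set $F$ of rational spaces such that $X$ is $F$-free and $R_F$ contains all reduced codes of $F$-free spaces. The latter condition is an inclusion between regular sets, so it is decidable. If such an $F$ is found, every $F$-free space has a step to an $F$-free space, by Lemmas 4(a) and 2. Hence $X$ is viable. Conversely, if $X$ is viable, then $F_0$ passes the test by Lemma 4(b).

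The second search looks for a number $m$ such that there is no sequence of $m$ steps from $X$ in which all fibres of the maps $\pi$ have size $N$. For a given $m$, this is a question about the order of finitely many values, and hence decidable. If such an $m$ exists, then $X$ is not viable, by Lemma 1.

Suppose that no such $m$ exists. The spaces of a given size fall into finitely many equivalence classes of $\trianglelefteq$. König's lemma yields classes $\sigma_0\ni X,\sigma_1,\dots$ such that some member of each $\sigma_i$ has a step to a member of $\sigma_{i+1}$. Repeated use of Lemma 2 gives an infinite sequence of steps from $X$. So exactly one of the two searches succeeds. ∎

## 4 A Lower Bound

We begin with some tools for writing ontologies. The concept $C\to D$ has value $1$ iff $C\le D$. The concept $(D\to C)\to D$ has value $1$ iff $C<D$ or $D=1$. We write this second condition as $C\prec D$.

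A *constraint* is a combination of such concepts by $\sqcap$ and $\sqcup$. It *holds* at an element if it has value $1$ there. Constraints can express equalities. They can also express implications whose premises are strict inequalities, since the negation of $C<D$ is $D\le C$. We write constraints in words.

Let $T$ be a concept name or a constant. A role $r$ is *synchronized by $T$* and *remembers* the concept name $R$ if the TBox contains
$$T\sqsubseteq{\le}1\,r.\top,\qquad R\sqsubseteq\forall r.R^\circ,\qquad\exists r.R^\circ\sqsubseteq R,$$
where $R^\circ$ is a fresh name associated with $R$. In a model, let $r(x,x')=r(y,y')=1$. Then $r(x,y')\ge E(x,y)$, and so
$$R^\circ(x')=R(x)\quad\text{and}\quad E(x',y')\ge\min\{T(x),E(x,y)\}.\tag{4}$$

The models that we construct are *layered*. The domain is a disjoint union of finite layers, with similarity $0$ between different layers. Each layer $X$ has, for each role $r$, a successor layer $Y$ of its own and a surjection $\pi\colon Y\to X$ with
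$$\min\{T(\pi y),E(\pi y,\pi y')\}\le E(y,y')\le E(\pi y,\pi y').\tag{5}$$
We put $r(x,y):=E(x,\pi y)$ and $R^\circ(y):=R(\pi y)$, and let unspecified degrees be $0$. If $T$ and the other concept names are extensional, this is a witnessed interpretation that satisfies the three GCIs above. It also satisfies $\top\sqsubseteq\exists r.\varphi$ whenever the constraint $\varphi$ holds somewhere in each fibre of these maps.

We use these tools to simulate a machine that writes a tree and searches it for patterns. Fix a finite alphabet in which every letter has a *depth* in $\{1,\dots,d\}$.

A state of the machine is a finite ordered tree whose nodes at depth $i\ge1$ carry letters of depth $i$. Every node $u$ has a *cursor* $k(u)\in\{1,2,\dots\}\cup\{\infty\}$. Initially there is only the root, with cursor $1$. Each letter $a$ of depth $i$ has two instructions.

- $!a$ appends a last child with letter $a$ and cursor $1$ to the most recently created node of depth $i-1$, if there is one.
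- $?a$ acts on all nodes $u$ of depth $i-1$. It replaces $k(u)$ by the least $m\ge k(u)$ such that $u$ has an $m$-th child with letter $a$ and a finite cursor, or by $\infty$ if there is no such $m$. It then resets all cursors at depth at least $i$ to $1$.

A word of instructions is *successful* if it leaves the cursor of the root finite.

**Lemma 6.** *From a nondeterministic finite automaton over these instructions, one can compute in polynomial time an ontology with a local ABox that is inconsistent iff the automaton accepts a successful word.*

*Proof.* We use the following concept names:

- a clock $T$;
- a time stamp $P_a$ for each letter $a$;
- cursors $K_0,\dots,K_d$;
- flags $W_0,\dots,W_d$ for the most recent nodes;
- a name $Q_s$ for each state $s$ of the automaton.

Each instruction $\iota$ has a role $r_\iota$, which is synchronized by $T$ and remembers all these names. We add $Q_s\sqsubseteq\forall r_\iota.Q_{s'}$ for each transition $(s,\iota,s')$, and $Q_s\sqsubseteq K_0$ for each final state $s$.

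Let $\mathsf{tick}$ be the constraint "$T^\circ\prec T$ and $T\prec\frac12$". Let $\mathsf{keep}$ be "$\mathsf{tick}$, and $P_b=P_b^\circ$ for all letters $b$". For each letter $a$ of depth $i$, add
$$\top\sqsubseteq\exists r_{!a}.\mathsf{old}_a,\qquad\top\sqsubseteq\exists r_{!a}.\mathsf{new}_a,\qquad\top\sqsubseteq\exists r_{?a}.\mathsf{read}_a,$$
with the following constraints.

- $\mathsf{old}_a$: $\mathsf{keep}$; $K_j\le K_j^\circ$ for all $j$; and $W_j\le W_j^\circ$ for $j\ne i$.
- $\mathsf{new}_a$: if $W_{i-1}^\circ<1$, then $\mathsf{tick}$, $P_a=T^\circ$, $K_i\le P_a$, and $W_i\le\frac12$.
- $\mathsf{read}_a$: $\mathsf{keep}$; $W_j\le W_j^\circ$ for all $j$; $K_j\le K_j^\circ$ for $j<i-1$; $K_j\le P_b$ for all letters $b$ of depth $j\ge i$; and
$$\text{if }K_i^\circ<1\text{ and }K_{i-1}^\circ<P_a,\text{ then }K_{i-1}\prec P_a.\tag{6}$$

The ABox asserts one constraint for one individual: $K_0\prec T$, $T\prec\frac12$, $W_0\le\frac12$, and $Q_{s_0}=1$, where $s_0$ is the initial state.

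*Suppose that there is a model.* Following a word of instructions, we assign an element $x_u$ to each node $u$ of the current tree, and a stamp $t_u$ to each node other than the root. Stamps increase strictly from parents to children and from left to right among siblings. We maintain three invariants.

1. $T(x_u)<\frac12$. If $c$ is a child of $u$ with letter $a$, then $P_a(x_c)=t_c\le E(x_u,x_c)$, and $t_c$ is below both $T(x_u)$ and $T(x_c)$.
2. If $u$ is the most recent node of depth $j$, then $W_j(x_u)<1$.
3. If $u$ has depth $j$ and $k(u)<\infty$, then $K_j(x_u)<T(x_u)$, and $K_j(x_u)<t_c$ for every child $c$ with index at least $k(u)$.

Initially, the individual of the ABox represents the root. For an instruction with a letter $a$ of depth $i$, replace each $x_u$ by a witness $x_u'$ for $\mathsf{old}_a$ or $\mathsf{read}_a$, respectively. Clocks increase, so (4) preserves Invariant 1 for the existing nodes.

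Suppose that $!a$ creates a child $c$ of $u$. Represent $c$ by a witness for $\mathsf{new}_a$ at $x_u$, and put $t_c:=T(x_u)$. This exceeds the stamps of $u$ and of its earlier children. It also exceeds $K_{i-1}(x_u)$ if $k(u)$ is finite. By (4), the two witnesses at $x_u$ have similarity at least $t_c$. All invariants follow.

For $?a$, Invariant 3 holds at a node $u$ of depth $j\ge i$ because $K_j(x'_u)\le t_u$. The only case that needs an argument is a node $u$ of depth $i-1$ whose new cursor points to a child $c$. Before the instruction, $K_{i-1}(x_u)<t_c\le E(x_u,x_c)$. By (1), this gives $K_{i-1}(x_c)<t_c=P_a(x_c)$. Also $K_i(x_c)<1$, since $k(c)$ was finite. So (6) yields $K_{i-1}(x_c')<t_c$. Another use of (1) gives $K_{i-1}(x_u')<t_c$, which establishes Invariant 3.

After an accepted word, the element for the root satisfies $Q_s=1$ for a final state $s$. Hence $K_0=1$ there, and by Invariant 3 the word is not successful.

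*Suppose that no accepted word is successful.* We build a layered model with one layer for each word of instructions. The layer consists of the nodes of the tree that the word produces.

Fix numbers $0=\tau_{-1}<\tau_0<\tau_1<\dots<\frac12$. On a layer for a word of length $n$, put $T:=\tau_n$. A node created by the next instruction has stamp $\tau_n$, and the root has stamp $0$.

For distinct nodes $u,u'$ of a layer, let $E(u,u')$ be the least stamp of a node lying on exactly one of the paths from the root to $u$ and to $u'$. This is a similarity. The map $\pi$ fixes old nodes and sends a new node to its parent. It satisfies (5).

The other concept names are interpreted as follows.

- $Q_s$ is $1$ on the layer if the word can lead to $s$, and $0$ otherwise.
- $W_j(u)$ is $\frac12$ if $u$ is the most recent node of depth $j$, and $1$ otherwise.
- $P_a(u)$ is the stamp of the node with letter $a$ on the path to $u$, or $1$ if there is none.
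- Let $p$ be the node of depth $j$ on the path to $u$. If $p$ does not exist or $k(p)=\infty$, then $K_j(u):=1$. If $k(p)=1$, then $K_j(u)$ is the stamp of $p$. Otherwise, $K_j(u):=(\tau_{n-1}+\tau_n)/2$, where $\tau_n$ is the stamp of the $k(p)$-th child of $p$.

The flags are extensional because distinct nodes have similarity below $\frac12$. If $P_a(u)$ or $K_j(u)$ is below $E(u,u')$, then so is the stamp of the path node that determines this value. That node therefore also lies on the path to $u'$, which gives (1).

For a child $c$ of a node $p$ of depth $j$, the value $K_j(p)$ is below the stamp of $c$ iff the index of $c$ is at least $k(p)$. So, if the premise of (6) holds and $P_a<1$, the node with letter $a$ on the path is a candidate for its parent's new cursor. The conclusion of (6) follows. If $P_a=1$, the conclusion is trivial.

The other parts of $\mathsf{old}_a$ and $\mathsf{read}_a$ hold at every old node by definition. The constraint $\mathsf{new}_a$ holds at the new node, and it holds vacuously in all other fibres. Finally, $K_0=1$ on the layers of accepted words, and the ABox holds in the layer of the empty word. ∎

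A *nested counter system* consists of a finite set of labels, a height bound, and rules $(q_0,\dots,q_i)\to(q_0',\dots,q_j')$ with $i$ and $j$ within this bound. Its configurations are finite unordered labelled trees within the height bound.

A rule selects a path from the root labelled $q_0,\dots,q_i$ and relabels its first $\min\{i,j\}+1$ nodes by $q_0',q_1',\dots$. If $j<i$, it deletes the subtree at the next node of the path. If $j>i$, it attaches a new path labelled $q'_{i+1},\dots,q'_j$ to the last node.

Write $s\preceq s'$ if $s$ results from $s'$ by deleting subtrees. Transitions are monotone: if $s\to t$ and $s\preceq s'$, then $s'\to t'$ for some $t'\succeq t$. *Coverability* asks whether some configuration $s\succeq s_{\mathrm{fin}}$ is reachable from $s_{\mathrm{in}}$. With the height bound as part of the input, this problem is $\mathbf F_{\varepsilon_0}$-complete [Decker and Thoma, 2016, Theorem 2].

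Here $\mathbf F_{\varepsilon_0}$ is the fast-growing complexity class of Schmitz [2016] at the ordinal $\varepsilon_0$. It is closed under complement and under elementary reductions. Like Decker and Thoma in their upper bound, we simulate a transition by reading and rewriting a whole configuration.

**Lemma 7.** *Coverability reduces in exponential time to the question whether a finite automaton accepts a successful word.*

*Proof.* A *copy* $\hat s$ of a configuration $s$, with parity $e\in\{0,1\}$, is obtained as follows. Order all siblings arbitrarily. Insert a leaf $\#$ as the next sibling of each non-root node. Then tag each label with $e$ and with its depth plus one, which is the depth of the resulting letter.

For an ordered tree $\theta$ of letters, let $!\theta$ be the word of write instructions in pre-order, and let $?\theta$ be the word of read instructions in post-order.

The words accepted by the automaton have three parts:

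1. a word $!\hat s_{\mathrm{in}}$, of parity $0$;
2. rounds $l=1,\dots,m$, where round $l$ interleaves $?\hat s$ and $!\hat t$ for a transition $s\to t$, with parities $l-1$ and $l$ modulo $2$;
3. a word $?\hat s_{\mathrm{fin}}$, for any copy of parity $m$ modulo $2$.

In a round, the automaton guesses a rule and a depth-first traversal of $\hat s$. It writes when it enters a node and reads when it leaves one. On the path selected by the rule, it writes the new labels. A deleted subtree is only read and an added path is only written, together with their separators. The automaton only has to store the current path, so exponentially many states suffice. For every copy $\hat s$ and every transition $s\to t$, some round reads $\hat s$ and writes a copy of $t$.

Say that $\theta$ *matches* a node $u$ if $u$ has the root letter of $\theta$ and the immediate subtrees of $\theta$ match children of $u$ in weakly increasing order.

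Suppose that the root letter of $\theta$ has depth $i$ and that all cursors at depth at least $i$ are $1$. We claim that $?\theta$ moves each cursor at depth $i-1$ to the first child, at or after its current position, that $\theta$ matches, or to $\infty$ if there is none. All other cursors end with the values they started with.

This follows by induction on $\theta$. Reading the immediate subtrees performs a greedy search at every node of depth $i$. It leaves the cursor finite exactly if they can all be matched in order. The last instruction then has the claimed effect.

Neighbouring siblings in a copy carry different letters, so a match is injective. Hence, if $\hat s$ matches the root of a stored copy $\hat t$, then $s\preceq t$. The nodes written during a round have the other parity and form a new subtree of the root. They do not affect the search made in that round.

So in a successful accepted word, every configuration read is $\preceq$ one that was completely written earlier. By induction and monotonicity, every configuration written is $\preceq$ a reachable one. Therefore $s_{\mathrm{fin}}$ is coverable.

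Conversely, a covering run gives an accepted word in which each round reads exactly the copy written last. We order $\hat s_{\mathrm{fin}}$ so that it matches the final copy. The cursor of the root never passes the last complete copy, so this word is successful. ∎

Together, Lemmas 6 and 7 give the lower bound.

**Theorem 8.** *Local consistency in $\mathsf G\text{-}\mathfrak I\mathcal{ALCQ}^{\approx}$ with respect to witnessed models is $\mathbf F_{\varepsilon_0}$-hard. This holds already for concept satisfiability with respect to a TBox when all restrictions have the form $\exists r.C$, $\forall r.C$, or ${\le}1\,r.\top$.*

If Peano arithmetic proves that an algorithm always terminates, then its running time lies at a level below $\varepsilon_0$ of the fast-growing hierarchy [Schwichtenberg and Wainer, 2012]. This hierarchy is strict [Schmitz, 2016]. Hence no decision procedure for the problem of Theorem 5 has a termination proof in Peano arithmetic.

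## 5 The Limits of Decidability

We first add the involutive negation $(\lnot C)(x):=1-C(x)$ used by Borgwardt and Peñaloza [2015]. Concept names and roles are still extensional, but complex concepts need not be. An element can now store a small value $s$ as $1-s$, without sharing it with similar elements.

**Theorem 9.** *Local consistency with respect to witnessed models is undecidable in $\mathsf G\text{-}\mathfrak I\mathcal{ALCQ}^{\approx}$ extended by the involutive negation.*

*Proof.* The concept $(\lnot\varphi\to0)\to0$ has value $1$ iff $\varphi$ does not. So constraints are now closed under all Boolean operations. We reduce from non-termination of a deterministic two-counter machine started with empty counters [Minsky, 1967].

Choose distinct constants $q_s<\frac12$ for the states $s$ of the machine. We use one role $r$, synchronized by $\frac12$, that remembers the names $Z_0,Z_1,Z_2,M,M'$. We say that an element *stores* the pair $(1-M,1-M')$.

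For each state $s$, the constraint $\mathsf{next}$ requires the following whenever $Z_0^\circ=q_s$.

- If $s$ increments counter $j$, then $Z_j^\circ<Z_j<\frac12$.
- If $s$ tests and decrements counter $j$, and $Z_j^\circ=0$, then $Z_j=0$.
- If $s$ tests and decrements counter $j$, and $Z_j^\circ>0$, then $Z_j<Z_j^\circ$. In addition, $Z_j^\circ=\lnot M'^\circ$ implies $Z_j=\lnot M^\circ$.
- In these three cases, the other counter is unchanged and $Z_0$ is the constant of the appropriate next state.
- If $s$ is the halting state, the constraint fails.

We add $\top\sqsubseteq\exists r.\varphi_1$ and $\top\sqsubseteq\exists r.\varphi_2$. Both constraints include $\mathsf{next}$. The first also says that the stored pair is unchanged. The second says that, if counter $j$ is incremented, the stored pair is $(Z_j^\circ,Z_j)$. The ABox gives one individual the initial state and the values $Z_1=Z_2=0$.

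Given a model, let $X_0$ consist of this individual. Let $X_{n+1}$ consist of witnesses for both GCIs at all elements of $X_n$. By (4), the elements of $X_n$ have pairwise similarity at least $\frac12$. By (1), they agree on all values of concept names below $\frac12$.

We claim that $X_n$ represents the $n$-th configuration $(s,m_1,m_2)$ in the following sense. We have $Z_0=q_s$, and for $j=1,2$ there are numbers
$$0=z_0<\dots<z_{m_j}=Z_j<\tfrac12$$
such that each pair $(z_{l-1},z_l)$ is stored by an element of $X_n$.

This follows by induction on $n$. Stored pairs persist, and zero tests are correct. An increment stores the required new pair. At a decrement, the element storing $(z_{m_j-1},z_{m_j})$ forces the correct value at its successors, and hence throughout $X_{n+1}$. Since $\mathsf{next}$ fails after the halting state, the machine never halts.

Conversely, suppose that the machine runs forever. Fix $0=\sigma_0<\sigma_1<\dots<\frac12$ and represent the counter value $m$ by $\sigma_m$. Take the levels of the infinite binary tree as layers, with similarity $\frac12$ between distinct elements of a layer. On layer $n$, let $Z_0,Z_1,Z_2$ describe the $n$-th configuration.

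The root stores $(0,0)$. Children inherit the stored pair, except that a second child stores $(\sigma_m,\sigma_{m+1})$ after an increment from $m$. The values of $M$ and $M'$ exceed $\frac12$, so they are extensional. This is a layered model of the ontology. ∎

Finally, we return to the language without the involution and vary the chain.

**Theorem 10.** *Let $L$ be a finite chain with a t-norm, or $[0,1]$ with a continuous t-norm. Local consistency in $L\text{-}\mathfrak I\mathcal{ALCQ}^{\approx}$ with respect to witnessed models is decidable iff $L$ is a Gödel chain.*

*Proof.* Theorem 5 covers $\mathsf G$. Identify a finite Gödel chain with rationals $0=q_0<\dots<q_k=1$. Extend the ontology by
$$\top\sqsubseteq(C\to q_i)\sqcup(q_{i+1}\to C)$$
for all its subconcepts $C$ and all $i<k$. A model over $L$ is a model of this extension over $\mathsf G$.

Conversely, in a model of the extension, all the original subconcepts take values in $L$. Round all degrees of names and all similarities up to $L$. Rounding commutes with $\min$ and $\max$. It also preserves the truth value of each comparison $s\le q$ with $q\in L$. It therefore preserves transitivity, extensionality, and both the bounds and the witnesses of the original restrictions. We obtain a model over $L$, so Theorem 5 gives decidability.

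Now suppose that $L$ is not a Gödel chain. Then there is a constant $e$ with $e^2<e$, where powers refer to $\otimes$. If $L=[0,1]$, continuity lets us choose $e$ rational.

We reduce from tiling the octant $\{(i,n)\mid0\le i\le n\}$. The tiles at $(i,n)$ and $(i+1,n)$ must match horizontally, and those at $(i,n)$ and $(i,n+1)$ must match vertically. By compactness, the octant can be tiled iff the plane can, which is undecidable [Berger, 1966].

A *kind* is a triple $\sigma=(t,m,b)$ of a tile, a residue modulo $3$, and a bit that marks the diagonal. Two kinds *clash* if, in one of the two orders, their residues are $m$ and $m+1$ and their tiles do not match horizontally.

We use a concept name $A_\sigma$ for each kind. We say that $\sigma$ *forces* $C$ if the TBox contains $\top\sqsubseteq(A_\sigma\to e)\sqcup C$. The TBox contains $\top\sqsubseteq{\le}1\,r.\top$, and each $\sigma=(t,m,b)$ forces:

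1. $A_\sigma$;
2. $A_{\sigma'}\to(e\sqcap e)$, for each $\sigma'$ that clashes with $\sigma$;
3. $\exists r.\bigsqcup_{t'}A_{(t',m,0)}$, where $t'$ ranges over the tiles that may follow $t$ vertically, and an empty disjunction is $0$;
4. if $b=1$, the concept $e\to\exists r.\bigsqcup_{t'}\big(A_{(t',m+1,1)}\sqcap A_{(t',m+1,1)}\big)$, where $t'$ ranges over all tiles.

The ABox asserts $\bigsqcup_tA_{(t,0,1)}$ to degree $1$ for one individual.

In a model, say that $x$ *has kind* $\sigma$ if $A_\sigma(x)>e$. All concepts forced by $\sigma$ then have value $1$ at $x$. Suppose that $x$ has kind $\sigma$ and $E(x,y)\ge e$. By Item 1 and extensionality, $A_\sigma(y)\ge e>e^2$. By Item 2, $y$ has no kind that clashes with $\sigma$.

We choose elements $x_{i,n}$, each with a kind of residue $i$. The element $x_{0,0}$ is the individual. The element $x_{i,n+1}$ is a witness for Item 3 at $x_{i,n}$, so its role degree is $1$. The element $x_{n+1,n+1}$ is a witness for Item 4 at $x_{n,n}$. Its role degree is at least $e$, and it has one of the listed kinds because $e^2<e$.

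By induction on $n$, neighbours in a row have similarity at least $e$. Indeed, $r(x_{i,n},x_{i+1,n+1})\ge e$ holds by extensionality if $i<n$ and by choice if $i=n$. The at-most restriction then gives $E(x_{i,n+1},x_{i+1,n+1})\ge1\otimes e$. So neighbouring kinds do not clash, and the chosen kinds describe a tiling.

Conversely, a tiling assigns a kind to every point of the octant. Take the octant as the domain and put
$$E\big((i,n),(i',n)\big):=e^{|i-i'|},\qquad r\big((i,n),(i',n+1)\big):=e^{|i-i'|},$$
with all other degrees $0$. The triangle inequality gives transitivity, extensionality of $r$, and the at-most restriction.

Let $A_\sigma$ be $1$ at points of kind $\sigma$, $e^2$ at points whose kind clashes with $\sigma$, and $e$ elsewhere. This function is extensional, because neighbours never clash. Items 1–4 hold by construction. Each point has finitely many successors, so the model is witnessed. ∎

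## 6 Conclusions

For $\mathcal{ALCQ}$ with implication, truth constants, and fuzzy equality, we have classified the decidability of local consistency over witnessed models, for all finite chains and all continuous t-norms. Idempotence of the t-norm decides the question, and finiteness of the chain does not. In the infinitely valued Gödel logic, reasoning can still be based on the order of truth degrees. However, the complexity rises from ExpTime with crisp equality to at least $\mathbf F_{\varepsilon_0}$, and the involutive negation can no longer be added.

Our decision procedure gives no matching upper bound, so $\mathbf F_{\varepsilon_0}$-completeness remains open. So does the exact complexity for a fixed finite Gödel chain with at least three elements. We have also not treated role assertions, inverse roles, or models that are not witnessed. Each of these interferes with the decomposition of a model into finite layers connected in one direction.

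## References

[Armengol et al., 2016] E. Armengol, P. Dellunde, and À. García-Cerdaña. On similarity in fuzzy description logics. *Fuzzy Sets and Systems*, 292:49–74, 2016.

[Baader et al., 2007] F. Baader, D. Calvanese, D. L. McGuinness, D. Nardi, and P. F. Patel-Schneider, editors. *The Description Logic Handbook*. Cambridge University Press, 2nd edition, 2007.

[Berger, 1966] R. Berger. The undecidability of the domino problem. *Memoirs of the AMS*, 66, 1966.

[Bobillo and Straccia, 2013] F. Bobillo and U. Straccia. Finite fuzzy description logics and crisp representations. In *Uncertainty Reasoning for the Semantic Web II*, LNCS 7123. Springer, 2013.

[Bobillo et al., 2012] F. Bobillo, M. Delgado, J. Gómez-Romero, and U. Straccia. Joining Gödel and Zadeh fuzzy logics in fuzzy description logics. *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems*, 20(4):475–508, 2012.

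[Borgwardt and Peñaloza, 2015] S. Borgwardt and R. Peñaloza. Reasoning in infinitely valued G-IALCQ. arXiv:1509.08761, 2015.

[Borgwardt and Peñaloza, 2017] S. Borgwardt and R. Peñaloza. Algorithms for reasoning in very expressive description logics under infinitely valued Gödel semantics. *International Journal of Approximate Reasoning*, 83:60–101, 2017.

[Borgwardt et al., 2014] S. Borgwardt, F. Distel, and R. Peñaloza. Decidable Gödel description logics without the finitely-valued model property. In *Proc. KR'14*, pages 228–237, 2014.

[Borgwardt et al., 2015] S. Borgwardt, F. Distel, and R. Peñaloza. The limits of decidability in fuzzy description logics with general concept inclusions. *Artificial Intelligence*, 218:23–55, 2015.

[Comon et al., 2007] H. Comon, M. Dauchet, R. Gilleron, F. Jacquemard, D. Lugiez, C. Löding, S. Tison, and M. Tommasi. *Tree Automata Techniques and Applications*. 2007.

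[Decker and Thoma, 2016] N. Decker and D. Thoma. On Freeze LTL with ordered attributes. In *Proc. FoSSaCS'16*, 2016. Extended version: arXiv:1504.06355.

[Demri and Lazić, 2009] S. Demri and R. Lazić. LTL with the freeze quantifier and register automata. *ACM Transactions on Computational Logic*, 10(3), 2009.

[Finkel and Schnoebelen, 2001] A. Finkel and Ph. Schnoebelen. Well-structured transition systems everywhere! *Theoretical Computer Science*, 256:63–92, 2001.

[Hájek, 1998] P. Hájek. *Metamathematics of Fuzzy Logic*. Kluwer, 1998.

[Hájek, 2005] P. Hájek. Making fuzzy description logic more general. *Fuzzy Sets and Systems*, 154(1):1–15, 2005.

[Higman, 1952] G. Higman. Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society* (3), 2:326–336, 1952.

[Kruskal, 1960] J. B. Kruskal. Well-quasi-ordering, the tree theorem, and Vazsonyi's conjecture. *Transactions of the AMS*, 95:210–225, 1960.

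[Minsky, 1967] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[Schmitz, 2016] S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory*, 8(1), 2016.

[Schwichtenberg and Wainer, 2012] H. Schwichtenberg and S. S. Wainer. *Proofs and Computations*. Cambridge University Press, 2012.

[Thatcher and Wright, 1968] J. W. Thatcher and J. B. Wright. Generalized finite automata theory with an application to a decision problem of second-order logic. *Mathematical Systems Theory*, 2:57–81, 1968.

[Zadeh, 1971] L. A. Zadeh. Similarity relations and fuzzy orderings. *Information Sciences*, 3:177–200, 1971.
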